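\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\clip}{clip}

\title{Hilberg's Law Demands Size or Focus from Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Natural language is believed to obey Hilberg's law: the mutual information between adjacent blocks of $N$ tokens grows as a power $N^\beta$. This is known to force recurrent models to grow with the context. The argument places no constraint on Transformers, whose cache grows linearly by itself. We determine what Transformers need instead. The \emph{focus} of a position is the largest attention weight that it gives to a distant token, and $\Phi$ is one plus the expected total focus over the context. We prove that, on every stationary source obeying Hilberg's law, a Transformer of constant depth, bounded output logits and size $N^{o(1)}$ has a per-token loss at least $\Phi^{-(1-\beta)/\beta}N^{-o(1)}$ above the entropy rate. Positional biases and attention masks can be arbitrary. The exponent is optimal: on a Santa Fe source, two layers of logarithmic size attain it for all $\Phi$ up to $N^\beta$. It follows that a fixed Transformer with bounded attention scores stays a constant away from the entropy rate of every Hilberg source, and that a loss decaying as a power of the context length requires attention scores of order $\log N$.
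\end{abstract}

\section{Introduction}

Large Language Models keep improving their predictions as they are given more context. A common explanation is \emph{Hilberg's law}~\cite{hilberg}, according to which the information shared by two adjacent blocks of text grows as $N^\beta$ with their length $N$, for some $0<\beta<1$. The law is supported by measurements with compressors and with language models~\cite{takahira,l2m}, and it is a premise of recent derivations of neural scaling laws~\cite{debowski25,cagnetta}. It is therefore natural to ask what an architecture needs in order to model such data.

Chen et al.~\cite{l2m} showed that the state in which a model stores the past must have size of order at least $N^\beta$. This rules out recurrent and state space models of fixed size. A Transformer of fixed size passes the test, since it stores a key and a value for every token. As Chen et al.\ point out, their condition is necessary but not sufficient. Does Hilberg's law then constrain Transformers at all, and if so, which of their resources does it consume? This paper answers both questions.

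\subsection{Our contribution}

To get some intuition, imagine a quiz that goes on forever. Questions are drawn at random from an infinite list, and each is followed by a noisy yes/no answer. The correct answers are fixed at the start but unknown to the reader. With suitable frequencies and noise levels, a reader of $N$ rounds learns about $N^\beta$ correct answers, so the transcript obeys Hilberg's law.

There are two obvious ways for a Transformer to exploit $n$ of these answers. It can attend uniformly and keep a separate coordinate for each question, which takes width $n$. Or it can stay narrow and attend only to earlier occurrences of the current question, which takes attention weights far above the uniform one. One might hope for a third way. A deep model could use many mildly non-uniform heads, with a different pattern at every position, to decode information that is spread over its whole cache. We show that there is no third way, for the quiz or for any other source.

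\paragraph{Focus.}
Fix a window length $w$. The \emph{focus} $\varphi_t$ is the largest weight that any head at position $t$ gives to a token at distance $w$ or more. Attention inside the window is not counted, and neither is attention to the start symbol. The \emph{total focus} is $\Phi=1+\sum_{t\le N}\E\varphi_t$, where the expectation is over the text being predicted. Uniform attention has $\Phi\approx\log N$, and hard attention to distant tokens has $\Phi\approx N$. We prove that for every distribution $P$ of texts and every Transformer $T$,
\begin{equation}\label{eq_intro}
I_P(\text{past};\text{future})\;\le\;2\Lambda\,\big(\KL(P\|T)+\Phi\big).
\end{equation}
At constant depth, window length and range of output logits, $\Lambda$ is a polynomial in the \emph{size} of $T$, by which we mean a bound on its width, number of heads, norms and Lipschitz constants. It does not otherwise depend on $N$, on the vocabulary, or on the positional biases. Inequality \eqref{eq_intro} is the two-block case of a bound for any number of blocks (Theorem~\ref{thm_blocks}).

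\paragraph{Scaling.}
The bound for many blocks yields a scaling law. On every stationary source with Hilberg exponent $\beta$, the per-token loss of $T$ exceeds the entropy rate by at least a constant times
\[
\Lambda^{-1/\beta}\,\Phi^{-(1-\beta)/\beta}
\]
(Theorem~\ref{thm_scaling}). On the quiz, a Transformer with two layers and size $O(\log N)$ matches this up to logarithmic factors, for every $\Phi$ up to $N^\beta$ (Theorem~\ref{thm_tight}). At $\Phi\approx N^\beta$ it reaches the rate $N^{\beta-1}$ of the best possible predictor.

\paragraph{Implications.}
Take any fixed Transformer with rotary or sinusoidal encodings, possibly with sliding-window layers. Its loss stays a constant above the entropy rate on \emph{every} Hilberg source, however long the context is. It can approach the entropy rate only if the mutual information of the source grows at most logarithmically, which is the growth that Bialek, Nemenman and Tishby~\cite{bialek} associate with finitely many unknown parameters. For models of size $N^{o(1)}$, the optimal rate requires attention scores that differ by $(\beta-o(1))\log N$. This derives the logarithmic scaling of attention scores from a statistical property of the data.

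\subsection{Related work}

The closest result is the state-size condition of Chen et al.~\cite{l2m}. For Transformers, it bounds the mutual information by a quantity linear in $N$. Inequality \eqref{eq_intro} replaces this quantity by the total focus. One could also try to shrink the state first, using the polynomial approximation of attention of Alman and Song~\cite{alman}. That approximation does not cover arbitrary biases, and it no longer gives a small state when the width and the scores are both of order $\log N$. Our matching construction lies in that regime.

The exponent $(1-\beta)/\beta$ appears as the exponent of the number of \emph{parameters} in the model of Michaud et al.~\cite{michaud}. D\k{e}bowski~\cite{debowski25} derives it from Hilberg's law, for any model whose parameters have bounded entropy and for test sequences of limited length. These results concern what is stored during training. Ours concerns what can be retrieved from the context, and it holds even if the Transformer is tailored to the source. The quiz is a variant of D\k{e}bowski's Santa Fe process~\cite{debowski11}. Gaitonde et al.~\cite{gaitonde} prove scaling laws for hierarchical sources by restricting the context window, whereas we let the model see the entire past.

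Several limitations of Transformers stem from the dispersion of softmax with bounded scores~\cite{hahn,velickovic}. Hahn~\cite{hahn} uses it to bound the cross-entropy on two particular formal languages. Pasten et al.~\cite{pasten} prove that decoders with compact positional encoding are continuous in the relative Hamming distance. Their induction over layers controls the querying position individually and the other positions only in bulk, and our proof uses the same division. These works assume that all attention weights are $O(1/t)$ on all inputs. We make no such assumption, and we charge the model for the weights that it actually uses. Logarithmic scaling of the scores was proposed in~\cite{chiang,nakanishi}, and Chen, Lin, Polyanskiy and Rigollet~\cite{critical} identify it as critical in a geometric model of token collapse.

Our proof reveals noisy observations in order to remove correlations. This idea is known as pinning or correlation rounding~\cite{montanari,rt}, and it underlies the measure decompositions of Eldan~\cite{eldan} and of El Alaoui and Montanari~\cite{elalaoui}. We need a causal version in which the observed quantities are outputs of deep attention layers. The main technical point is to keep the cost \emph{linear} in the focus at every depth. Any higher power would give the wrong exponent.

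\subsection{Organization}
Section~\ref{sec_prelim} defines the model. Section~\ref{sec_focus} states the bounds for arbitrary distributions, and Section~\ref{sec_scaling} the scaling law and its tightness. All proofs are in Appendix~\ref{sec_proofs}.

\section{Preliminaries}\label{sec_prelim}

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. The alphabet $\Sigma$ is finite or countable, and $x_{i:j}=x_i\ldots x_j$. The context length is $N$. Tokens occupy positions $1,\ldots,N$, and position $0$ holds a fixed start symbol.

\paragraph{Attention layers}
Let $B\ge2$ and $d\le B$. A map between Euclidean spaces is \emph{$B$-regular} if it is $B$-Lipschitz and its values have norm at most $B$.

\begin{definition}
A head of size $B$ is given by $B$-regular maps $\mathrm{query}_t,\mathrm{key}_t,\mathrm{val}_t\colon\R^d\to\R^d$ for $0\le t\le N$, and by biases $b_{tj}\in[-\infty,\infty)$ for $0\le j\le t$, with $b_{tt}$ finite. On input $h_0,h_1,\ldots\in\R^d$, it computes $q_t=\mathrm{query}_t(h_t)$, $k_j=\mathrm{key}_j(h_j)$, $v_j=\mathrm{val}_j(h_j)$, and
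\[
a_{tj}=\frac{\exp(\langle q_t,k_j\rangle+b_{tj})}{\sum_{i=0}^t\exp(\langle q_t,k_i\rangle+b_{ti})},\qquad o_t=\sum_{j=0}^ta_{tj}v_j .
\]
The numbers $\langle q_t,k_j\rangle+b_{tj}$ are its \emph{scores}. A layer of size $B$ consists of at most $B$ such heads and of $B$-regular maps $F_t$. Its output at position $t$ is the vector in $\R^d$ obtained by applying $F_t$ to $h_t$ together with the outputs $o_t$ of all its heads.
\end{definition}

\paragraph{Transformers}
\begin{definition}
A Transformer $T$ of depth $L\ge1$, size $B$ and output range $\gamma\ge1$ is given by $L$ layers of size $B$, embeddings $e_t\colon\Sigma\to\R^d$ and a start vector $h_0^0$, all bounded by $B$ in norm, a distribution $\pi$ with full support on $\Sigma$, and $B$-Lipschitz functions $f_t(\cdot,\sigma)\colon\R^d\to[-\gamma/2,\gamma/2]$ for $\sigma\in\Sigma$. On input $x$, we set $h^0_t=e_t(x_t)$, and we let $h^\ell$ be the output of the $\ell$-th layer on $h^{\ell-1}$. The next-token distribution is
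\[
T(\sigma\mid x_{1:t})\;\propto\;\pi(\sigma)\exp f_t(h_t^L,\sigma).
\]
We also write $T$ for the distribution $T(x_{1:N})=\prod_{t=1}^NT(x_t\mid x_{1:t-1})$.
\end{definition}

All maps can depend on the position in any way. The definition therefore covers rotary and sinusoidal encodings, relative biases and sparse masks. It also covers residual connections, standard MLPs, and layer normalization with a positive stabilizing constant, as these are Lipschitz on a ball containing all reachable states and can be composed with the projection onto this ball. A standard Transformer with fixed weights has $L,B,\gamma$ independent of $N$. Multiplying its scores by $\log t$ gives $B=O(\log N)$.

A distribution on $\Sigma^N$ is \emph{balanced} if all its next-token distributions lie between $e^{-\gamma}\pi$ and $e^{\gamma}\pi$. Note that $T$ is balanced. A distribution is \emph{Markov of order $W$} if each next-token distribution depends only on the position and on the last $W$ tokens.

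\section{Focus}\label{sec_focus}

Fix an integer $w\ge1$.

\begin{definition}
The \emph{focus} $\varphi_t=\varphi_t(x_{1:t})$ is the maximum of $a_{tj}$ over all heads of all layers and all $1\le j\le t-w$. It is $0$ if $t\le w$. The \emph{total focus} of $T$ on a random text $X\in\Sigma^N$ is
\[
\Phi=1+\sum_{t=1}^N\E\,\varphi_t(X_{1:t}).
\]
\end{definition}

For the rest of the paper, we set
\[
W=Lw+1,\qquad \Lambda=(Be^{\gamma w})^{cL},
\]
where $c$ is a sufficiently large absolute constant.

Our first theorem says that if a Transformer with little focus predicts a text well, then so does a Markov model that is given some advice about the text. The parameter $r$ trades the amount of advice against the quality of the prediction.

\begin{theorem}\label{thm_advice}
Let $T$ be a Transformer, let $X$ have any distribution $P$ on $\Sigma^N$, and let $r\ge1$. Put
\[
\Theta=\KL(P\|T)+1+\sum_{t=1}^N\E\min\{1,r\varphi_t\}.
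\]
There are a discrete random variable $R$, jointly distributed with $X$, and balanced Markov distributions $M_R$ of order $W$, one for each value of $R$, such that
\[
I(X;R)\le\Lambda\Theta/r,\qquad \E\,\KL\big(P(\cdot\mid R)\,\|\,M_R\big)\le\Lambda\Theta .
\]
\end{theorem}

Split $X$ into $r$ consecutive blocks $X^{(1)},\ldots,X^{(r)}$ of arbitrary lengths. Their \emph{total correlation} $\TC$ is the KL divergence from $P$ to the product of the distributions of the blocks. When entropies are finite, $\TC=\sum_iH(X^{(i)})-H(X)$.

\begin{theorem}\label{thm_blocks}
For every Transformer $T$, every distribution $P$ on $\Sigma^N$ and every split into $r$ consecutive blocks,
\[
\TC\le\Lambda\Big(\KL(P\|T)+r+\sum_{t=1}^N\E\min\{1,r\varphi_t\}\Big).
\]
\end{theorem}

For $r=2$ this gives \eqref{eq_intro}. For large $r$, what matters is that $\KL(P\|T)$ is not multiplied by $r$. If some information is shared by all blocks and the model cannot retrieve it, then the model pays for it again in every block.

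\section{Scaling}\label{sec_scaling}

A \emph{source} is a stationary process $X_1,X_2,\ldots$ over $\Sigma$ with $H(X_1)<\infty$. Its entropy rate is $\bar H=\lim_mH(X_{1:m})/m$, and its excess entropy is
\[
G(m)=H(X_{1:m})-m\bar H .
\]
The function $G$ is non-negative and non-decreasing, because $H(X_{m+1}\mid X_{1:m})\ge\bar H$.

\begin{definition}
A source obeys \emph{Hilberg's law} with exponent $\beta\in(0,1)$ if, for some $c_0\in(0,1]$, we have $G(m)\ge c_0m^\beta$ for all $m\ge1$.
\end{definition}

Since $I(X_{1:m};X_{m+1:2m})=2G(m)-G(2m)\le G(m)$, this condition follows from the version of the law stated in the introduction. We measure a Transformer by its \emph{excess loss}
\[
\delta_N=\frac1N\,\E\big[-\log T(X_{1:N})\big]-\bar H=\frac{G(N)+\KL(P\|T)}{N},
\]
where $P$ is the distribution of $X_{1:N}$. Under Hilberg's law, every predictor has $\delta_N\ge c_0N^{\beta-1}$.

\begin{theorem}\label{thm_scaling}
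For every source, every Transformer and every $1\le m\le N$,
\begin{equation}\label{eq_G}
G(m)\le2\Lambda\Big(m\delta_N+1+\sum_{t=1}^N\E\min\{m/N,\varphi_t\}\Big).
\end{equation}
If the source obeys Hilberg's law with exponent $\beta$, then
\begin{equation}\label{eq_law}
\delta_N\ge c_1\,\Lambda^{-1/\beta}\,\Phi^{-(1-\beta)/\beta},
\end{equation}
where $c_1>0$ depends only on $c_0$ and $\beta$. If, moreover, $\E\varphi_t\le K/t$ for some $K\ge1$ and all $t\le N$, then
\begin{equation}\label{eq_cap}
\delta_N\ge c_1\,\Lambda^{-1/\beta}\,\big(K\log(\Lambda K)\big)^{-(1-\beta)/\beta}.
\end{equation}
\end{theorem}

Call a head \emph{local} if $b_{tj}=-\infty$ for all $1\le j\le t-w$. We say that $T$ has \emph{score range} at most $\log K$ if, in every other head, on every input and at every position $t$, the scores of positions $1,\ldots,t$ differ by at most $\log K$. In this case $\varphi_t\le K/t$, so \eqref{eq_cap} applies.

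\begin{corollary}\label{cor_floor}
Let $T$ be defined for all context lengths with the same $L,B,\gamma$, and suppose that each of its heads is local or has bounded biases. Then $\inf_N\delta_N>0$ on every source that obeys Hilberg's law. More generally, $\liminf_N\delta_N=0$ is possible only on sources with $G(m)=O(\log m)$.
\end{corollary}

We now let the Transformer depend on $N$. A family of Transformers is \emph{small} if $\Lambda=N^{o(1)}$. This holds, for example, if $L,w,\gamma$ are constant and $B=N^{o(1)}$.

\begin{corollary}\label{cor_scores}
Suppose that a small family achieves $\delta_N\le N^{-a+o(1)}$, with $a>0$, on a source that obeys Hilberg's law with exponent $\beta$. Then its total focus is at least $N^{a\beta/(1-\beta)-o(1)}$, and its score range is at least $\big(\frac{a\beta}{1-\beta}-o(1)\big)\log N$. For $a=1-\beta$, these bounds are $N^{\beta-o(1)}$ and $(\beta-o(1))\log N$.
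\end{corollary}

\subsection{Tightness: the quiz}

Fix $\beta\in(0,1)$. Let $p_i\propto1/(i\log^3(i+1))$ be a distribution on $i=1,2,\ldots$, and define $\eta_i>0$ by
\[
p_i\eta_i^2=c_2\,i^{-1/\beta},
\]
where $c_2>0$ is small enough that $\eta_i\le1/2$ for all $i$. The correct answers $Z_1,Z_2,\ldots$ are independent fair signs. The questions $Q_0,Q_1,\ldots$ are independent samples from $p$, also independent of $Z$. Given all these variables, the noisy answers $A_1,A_2,\ldots$ are independent signs, and $A_t$ has mean $\eta_iZ_i$ for $i=Q_{t-1}$. The \emph{quiz} is the source $X_t=(A_t,Q_t)$. Each token answers the previous question and asks a new one.

\begin{theorem}\label{thm_tight}
The quiz satisfies $G(m)\asymp m^\beta$. For all integers $N\ge2$ and $1\le n\le N^\beta$, there is a Transformer with $L=w=\gamma=2$, and with size and score range $O(\log N)$, such that
\[
\varphi_t=O\big(n\log^3(n+1)/t\big)\ \text{ on all inputs},\qquad
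\delta_N=O\big(n^{-(1-\beta)/\beta}\log N\big)\ \text{ on the quiz}.
\]
The implied constants depend only on $\beta$.
\end{theorem}

\begin{corollary}\label{cor_exact}
Let $\kappa>0$. The best excess loss on the quiz that is achievable by small families with $\Phi\le N^\kappa$ is
\[
N^{-\min\{\kappa,\beta\}\,(1-\beta)/\beta+o(1)} .
\]
The same holds if the constraint is that $\varphi_t\le N^\kappa/t$ on all inputs.
\end{corollary}

\section{Conclusion -- Size and Focus}

The cache of a Transformer has room for all the information that Hilberg's law requires. Our results measure the cost of reading it. To use $n$ nats from the distant past, a small Transformer needs total focus about $n$, and the exponent is the same at every constant depth. The total focus is defined by the attention maps on the text itself, so it can be estimated for any trained model.

\paragraph{Limitations}
The factor $\Lambda$ is exponential in the depth, the window length and the output range. Our statements are thus asymptotic, and they give no numerical prediction for deployed models. We have not optimized the power of $B$, so we do not determine the trade-off between size and focus when both are polynomial in $N$. A head with a fixed recency bias and no hard window has constant focus, and our bounds say nothing useful about models with such heads. The lower bound holds for all Hilberg sources, but we prove tightness for one source per exponent, and other sources can be harder. Finally, Hilberg's law for natural language is an empirical hypothesis, and we do not address whether training finds the Transformers of Theorem~\ref{thm_tight}.

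\appendix

\section{Missing Proofs}\label{sec_proofs}

The letter $C$ denotes absolute constants. The symbols $\Lambda_1,\Lambda_2,\ldots$ denote numbers of the form $(Be^{\gamma w})^{CL}$. Such numbers absorb fixed powers of $B$, $L$, $W$ and $e^{\gamma W}$, as well as $(CB^{10}w)^L$. For a random vector $z$, we write $\Var z=\E\|z-\E z\|^2$. A $B$-Lipschitz map multiplies this quantity by at most $B^2$.

Besides the chain rule, data processing and Pinsker's inequality, we use four standard facts.
\begin{itemize}
\item[(F1)] $I(U;V\mid S)$ is at most the expected divergence from the distribution of $U$ given $(V,S)$ to any distribution that depends only on $S$.
\item[(F2)] The divergence from a sign of mean $x$ to a fair sign lies between $x^2/2$ and $x^2$. Hence $\E\big[\E[Y\mid U]^2\big]\le2I(U;Y)$ for a fair sign $Y$.
\item[(F3)] If $0\le g\le1$, then $\E_pg\le2\E_{p'}g+2\KL(p\|p')$ and $\E_{p'}g\le2\E_pg+2\KL(p\|p')$. Indeed, $|\sqrt{\E_pg}-\sqrt{\E_{p'}g}|\le\|\sqrt p-\sqrt{p'}\|\le\sqrt{\KL(p\|p')}$.
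\item[(F4)] If $\log(p'/p'')$ is bounded, then $\KL(p\|p'')\le2\KL(p\|p')+\chi^2(p'\|p'')$. Indeed, the Donsker--Varadhan inequality gives $\E_p\log(p'/p'')\le\KL(p\|p')+\log(1+\chi^2(p'\|p''))$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm_advice}}

We may assume that $D=\KL(P\|T)$ is finite. Then the divergence from $P$ to any balanced distribution is finite. If $N<W$, we take a constant $R$ and $M_R=\pi^N$, for which the divergence is at most $D+\gamma W$. So let $N\ge W$.

The advice will be a record of very noisy measurements of attention outputs. The proof rests on two lemmas. By the first, if the output of an unfocused head is still uncertain, then measuring it reveals a lot about the earlier positions, when the information is summed position by position. By the second, this sum cannot be large if the text remains close to a Markov distribution.

A \emph{blurred copy} of a pair $(k,v)\in\R^d\times\R^d$ is the random variable
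\[
U=\Big(\Gamma,\ k+\frac{\sqrt{2\Gamma}}{4B}\,\zeta,\ v+\zeta'\Big),
\]
where $\zeta,\zeta'$ are standard Gaussian vectors, $\Gamma$ has density $xe^{-x}$ on $(0,\infty)$, and the three are independent. Since $\E[1/\Gamma]=1$, the divergence between blurred copies of $(k,v)$ and of $(k',v')$ equals
\begin{equation}\label{eq_blur}
4B^2\|k-k'\|^2+\tfrac12\|v-v'\|^2 .
\end{equation}

\begin{lemma}\label{lem_head}
Consider a finite set of indices $j$, each labeled \emph{near} or \emph{far}, and fixed biases $b_j\in[-\infty,\infty)$, where at least one near index has a finite bias. Let $q,k_j,v_j\in\R^d$ be functions of a discrete random variable $\Omega$, all of norm at most $B$. Let $a_j\propto\exp(\langle q,k_j\rangle+b_j)$ be the attention weights, and put
\[
o=\sum_ja_jv_j,\qquad\mu=\max_{j\text{ far}}a_j,\qquad \nu=\Var q+\sum_{j\text{ near}}(\Var k_j+\Var v_j),
\]
with $\mu=0$ if no index is far. For all $\alpha,\lambda\in(0,1]$ there are functions $\psi_0,\ldots,\psi_d$ of $\Omega$, with values in $[-1,1]$ and mean zero, that have the following property. Let $Y=(Y_0,\ldots,Y_d)$ be signs with $\E[Y_i\mid\Omega]=\lambda\psi_i$, and let $U_j$ be blurred copies of $(k_j,v_j)$ whose noise is independent of $(\Omega,Y)$. Then
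\[
\Var o+\sum_{i=0}^d\E\psi_i^2\le CB^5\Big(\nu+\E\min\{1,\mu/\alpha\}+\frac{\alpha}{\lambda^2}\sum_{j\text{ far}}I(U_j;Y)\Big).
\]
\end{lemma}

We call $\psi_0,\ldots,\psi_d$ the \emph{tests} of the head. For $W\le j\le N$, let $x_{[j]}=x_{j-W+1:j}$ be the window that ends at $j$. For a distribution $P'$ on $\Sigma^N$, let $P'_{[j]}$ be the distribution of this window.

\begin{lemma}\label{lem_windows}
Let $M$ be a balanced Markov distribution of order $W$ on $\Sigma^N$. For every distribution $P'$ on $\Sigma^N$,
\[
\sum_{j=W}^N\KL\big(P'_{[j]}\|M_{[j]}\big)\le7We^{5\gamma W}\,\KL(P'\|M).
\]
\end{lemma}

We first derive the theorem from these lemmas. Put $\lambda=r^{-1/2}$. The number $\alpha\in(0,1]$ will be fixed at the end, and none of the constants $\Lambda_i$ depends on $\alpha$ or $\lambda$.

\paragraph{The advice.}
We construct $R$ in stages $s=0,\ldots,N-W$. Let $R_s$ be the record of all stages before $s$. At stage $s$, draw a fresh \emph{probe} $\xi_s\sim\pi^W$ and run $T$ on the sequence $X_{1:s}\xi_s$. By causality, the keys and values at positions up to $s$ are the same as in the run on $X$. Let $\varphi_{s,i}$ be the focus at position $s+i$ in this run.

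For every layer $\ell$, every head of this layer and every $i\in\{\ell w+1,\ldots,W\}$, consider the attention of the head at position $t=s+i$. Label positions $1,\ldots,s$ as far, label positions $0$ and $t-w+1,\ldots,t$ as near, and delete the positions in between. We call the result a \emph{reduced head}. Apply Lemma~\ref{lem_head} to it, with $\Omega=X_{1:s}$ distributed according to its conditional distribution given $(R_s,\xi_s)$. For each resulting test $\psi$, draw a sign of mean $\lambda\psi$, using fresh independent randomness. Let $Y_s$ be the list of all signs of the stage, and append $(\xi_s,Y_s)$ to the record. The final record is $R$.

Let $E_s$ be the sum of $\E\psi^2$ over all tests of stage $s$, and let $E=\sum_sE_s$. Each probe is independent of $X$ and of the earlier record. By the chain rule, (F1) and (F2),
\begin{equation}\label{eq_info}
I(X;R)=\sum_sI(X;Y_s\mid R_s,\xi_s)\le\lambda^2E .
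\end{equation}
For the analysis only, let $U_j$ be the list of blurred copies of the key--value pairs of all heads at position $j$ in the run on $X$. The noise of each copy is independent of everything else. Put
\[
J_s=\sum_{j=1}^sI(U_j;Y_s\mid R_s,\xi_s),\qquad J=\sum_sJ_s .
\]

\paragraph{Induction over layers.}
For the run of stage $s$, define
\[
V_{s,\ell}=\sum_{i=\ell w+1}^W\E\Var\big(h^\ell_{s+i}\mid R_s,\xi_s\big),\qquad
m_s=\sum_{i=1}^W\E\min\{1,\varphi_{s,i}/\alpha\}.
\]
We have $V_{s,0}=0$, since the probe determines the embeddings of its tokens.

Consider a reduced head of layer $\ell$ at position $s+i$. The deleted positions have total weight at most $W\varphi_{s,i}$. Their deletion therefore changes the output by a vector of squared norm at most $4B^2W\varphi_{s,i}$. After the deletion, every far weight is at most $2W\varphi_{s,i}$: the weights at most double if $W\varphi_{s,i}\le1/2$, and otherwise the bound is trivial. The states at position $0$ are constant, and the other near positions are among those counted in $V_{s,\ell-1}$. Hence the quantities $\nu$ of all reduced heads of layer $\ell$ sum, in expectation, to at most $3B^3wV_{s,\ell-1}$.

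We now average Lemma~\ref{lem_head} over $(R_s,\xi_s)$. By data processing, its information term is at most $J_s$ for each reduced head. Summing over heads and positions, and using that $F_t$ is $B$-Lipschitz, we get
\[
V_{s,\ell}+\sum_{\text{tests of layer }\ell}\E\psi^2\le CB^{10}\big(wV_{s,\ell-1}+Wm_s+W\alpha J_s/\lambda^2\big).
\]
Iterating over $\ell$ gives
\begin{equation}\label{eq_stage}
E_s+\sum_{\ell=0}^LV_{s,\ell}\le\Lambda_1\big(m_s+\alpha J_s/\lambda^2\big).
\end{equation}

\paragraph{From probes to the text.}
Let $D_t=\E\,\KL\big(P(\cdot\mid X_{1:t-1})\|T(\cdot\mid X_{1:t-1})\big)$, so that $\sum_tD_t=D$. Let $\bar D_s=D_{s+1}+\ldots+D_{s+W}$, so that $\sum_s\bar D_s\le WD$.

The record $R_s$ is generated from $X_{1:s}$ and independent randomness. Given $(R_s,X_{1:s})$, the true continuation $X_{[s+W]}$ therefore has distribution $P(\cdot\mid X_{1:s})$. Its expected divergence to the $W$-token continuation under $T$ is $\bar D_s$, and the latter lies between $e^{-\gamma W}\pi^W$ and $e^{\gamma W}\pi^W$. By (F3), for every function $g\colon\Sigma^W\to[0,1]$ determined by $(R_s,X_{1:s})$,
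\begin{equation}\label{eq_transfer}
\E g(\xi_s)\le2e^{\gamma W}\big(\E g(X_{[s+W]})+\bar D_s\big),\qquad
\E g(X_{[s+W]})\le2e^{\gamma W}\E g(\xi_s)+2\bar D_s .
\end{equation}
Put $\Phi_\alpha=\sum_t\E\min\{1,\varphi_t/\alpha\}$. The first inequality, applied to each term of $m_s$, gives
\[
\sum_sm_s\le2We^{\gamma W}(\Phi_\alpha+WD).
\]
For $W\le j\le N$ and a fixed $\xi\in\Sigma^W$, define the predicted state
\[
\widehat h^\ell_j(\xi)=\E\big[h_j^\ell(X_{1:j-W}\,\xi)\mid R_{j-W}\big].
\]
Its error on the true text is
\[
\varepsilon_j=\sum_{\ell=0}^L\E\big\|h_j^\ell(X_{1:j})-\widehat h_j^\ell(X_{[j]})\big\|^2,\qquad\varepsilon=\sum_{j=W}^N\varepsilon_j .
\]
Apply the second inequality of \eqref{eq_transfer} with $s=j-W$ to $g(\xi)=\|h_j^\ell(X_{1:s}\xi)-\widehat h_j^\ell(\xi)\|^2/(4B^2)$. Since the probe is independent of $(R_s,X_{1:s})$, we have $4B^2\,\E g(\xi_s)\le V_{s,\ell}$. Thus $\varepsilon_j\le2e^{\gamma W}\sum_\ell V_{s,\ell}+8B^2(L+1)\bar D_s$. Summing \eqref{eq_stage} over $s$ now yields
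\begin{equation}\label{eq_first}
E+\varepsilon\le\Lambda_2\big(D+\Phi_\alpha+\alpha J/\lambda^2\big).
\end{equation}

\paragraph{The Markov model.}
Under $M_R$, the first $W$ tokens are independent samples from $\pi$. For $t>W$, we set
\[
M_R(\sigma\mid x_{1:t-1})\;\propto\;\pi(\sigma)\exp f_{t-1}\big(\widehat h^L_{t-1}(x_{[t-1]}),\sigma\big).
\]
This distribution is balanced and Markov of order $W$. Its rule for the $t$-th token depends on $R$ only through $R_{t-1-W}$, which is independent of $X_t$ given $X_{1:t-1}$. Consequently,
\begin{equation}\label{eq_identity}
\Delta:=\E\,\KL\big(P(\cdot\mid R)\|M_R\big)=I(X;R)+\sum_{t=1}^N\E\,\KL\big(P(\cdot\mid X_{1:t-1})\|M_R(\cdot\mid X_{1:t-1})\big).
\end{equation}
The next-token distributions computed from two states $h,\widehat h$ have a log-ratio of absolute value at most $\min\{2\gamma,2B\|h-\widehat h\|\}$. Their $\chi^2$-divergence is thus at most $4e^{4\gamma}B^2\|h-\widehat h\|^2$. For $t\le W$, we use $\chi^2(T(\cdot\mid X_{1:t-1})\|\pi)\le e^\gamma$ instead. By (F4) and \eqref{eq_info},
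\begin{equation}\label{eq_second}
\Delta\le\lambda^2E+2D+4e^{4\gamma}B^2\varepsilon+We^\gamma\le\Lambda_3(E+\varepsilon+D+1).
\end{equation}

\paragraph{Bounding $J$.}
Exchanging the sums and using the chain rule, we get
\[
J=\sum_{j=1}^{N-W}I(U_j;R\mid R_j).
\]
A term with $j<W$ is at most $I(U_j;R)\le I(X;R)\le\Delta$, by data processing and \eqref{eq_identity}. A term with $j\ge W$ is at most
\[
I(U_j;R\mid R_{j-W})\le I(X_{[j]};R\mid R_{j-W})+I\big(U_j;R,X\mid R_{j-W},X_{[j]}\big).
\]
We bound both summands using (F1). The distribution of the window ending at $j$ under $M_R$ is determined by $R_{j-W}$. So the first summand is at most $\E\,\KL\big(P(\cdot\mid R)_{[j]}\|(M_R)_{[j]}\big)$. By Lemma~\ref{lem_windows}, these quantities sum to at most $7We^{5\gamma W}\Delta$.

For the second summand, compare $U_j$ with blurred copies of the keys and values computed from the predicted states $\widehat h_j^\ell(X_{[j]})$. These states are determined by $(R_{j-W},X_{[j]})$. By \eqref{eq_blur}, the summand is at most $5B^5\varepsilon_j$. Together with \eqref{eq_second}, this gives
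\begin{equation}\label{eq_third}
J\le\Lambda_4(E+\varepsilon+D+1).
\end{equation}

\paragraph{Choosing $\alpha$.}
Take $\alpha=\lambda^2/(2\Lambda_2\Lambda_4)$. Substituting \eqref{eq_third} into \eqref{eq_first}, we obtain
\[
E+\varepsilon\le\Lambda_2(D+\Phi_\alpha)+\tfrac12(E+\varepsilon+D+1).
\]
The left-hand side is finite, so it is at most $(2\Lambda_2+1)(D+\Phi_\alpha+1)$. As $\lambda^2=1/r$, we also have $\Phi_\alpha\le2\Lambda_2\Lambda_4\sum_t\E\min\{1,r\varphi_t\}$. Hence $E+\varepsilon\le\Lambda_5\Theta$. Now \eqref{eq_info} and \eqref{eq_second} give
\begin{equation}\label{eq_final}
I(X;R)\le\Lambda_6\Theta/r,\qquad\Delta\le\Lambda_6\Theta ,
\end{equation}
which proves the theorem, given the two lemmas. \qed

\subsubsection{Proof of Lemma~\ref{lem_head}}

We need a smoothly truncated exponential. Fix once and for all a smooth function $\vartheta$ with $0\le\vartheta'\le1$, such that $\vartheta(x)=x$ for $x\le0$ and $\vartheta$ is constant on $[1,\infty)$. Let $\tau=e^{\vartheta}$. Then
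\[
\min\{e^x,1\}\le\tau(x)\le\min\{e^x,e\},\qquad\tau(x+y)\le e^{|y|}\tau(x),
\]
and the first four derivatives of $\tau$ are at most $C\tau$ in absolute value. The noise in a blurred copy was chosen for the following property.

\begin{lemma}\label{lem_unblur}
Fix $q\in\R^d$ with $\|q\|\le B$, and $b\in\R$. Let $u(k,v)$ be either $\tau(\langle q,k\rangle+b)$ or its product with $2+v^{(i)}/B$, where $v^{(i)}$ is a coordinate of $v$. There is a function $\widetilde u$ such that, for all $k$, all $\|v\|\le B$, and a blurred copy $U$ of $(k,v)$,
\[
\E\,\widetilde u(U)=u(k,v),\qquad\E\,\widetilde u(U)^2\le C\,\tau(\langle q,k\rangle+b)^2 .
\]
\end{lemma}

\begin{proof}
Let $x=\langle q,k\rangle+b$ and $\rho=\|q\|/(4B)\le1/4$. The score computed from the blurred key is $x+y$, where $y$ has characteristic function $\E e^{-\Gamma\rho^2\omega^2}=(1+\rho^2\omega^2)^{-2}$. Thus $y$ is distributed as the sum of two independent Laplace variables of scale $\rho$ (and $y=0$ if $\rho=0$). For one such variable $y_1$, integration by parts gives $\E(g-\rho^2g'')(x+y_1)=g(x)$ whenever $g$ is smooth and $g,g',g''$ are bounded. Applying this twice, we see that $\widetilde\tau=\tau-2\rho^2\tau''+\rho^4\tau''''$ satisfies $\E\widetilde\tau(x+y)=\tau(x)$. Moreover,
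\[
\E\widetilde\tau(x+y)^2\le C\tau(x)^2\,\E e^{2|y|}\le C\tau(x)^2(1-2\rho)^{-2}\le4C\tau(x)^2 .
\]
This settles the first case. In the second, multiply by $2+(v^{(i)}+\zeta'^{(i)})/B$. This factor is independent of $y$, has the right mean, and has second moment at most $10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem_head}]
Discard the indices with bias $-\infty$.

\emph{Freezing the near part.}
Replace $q$ and all near keys and values by their expectations. Denote the resulting query, weights, output and largest far weight by $\bar q,\bar a_j,\bar o,\bar\mu$. Let $\Xi$ be the largest absolute change of a score. Then $\E\Xi^2\le2B^2\nu$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so
\begin{equation}\label{eq_freeze}
\E\|o-\bar o\|^2\le8B^2\,\E\Xi^2+2\nu\le18B^4\nu .
\end{equation}
If $\Xi\le1$, then $\bar\mu\le e^2\mu$. By Markov's inequality,
\begin{equation}\label{eq_m}
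m:=\E\min\{1,\bar\mu/\alpha\}\le e^2\,\E\min\{1,\mu/\alpha\}+2B^2\nu .
\end{equation}
The near indices can now be merged into one index $*$, with a constant unnormalized weight $\omega_*>0$ and a constant value $v_*$ of norm at most $B$. Below, $j$ ranges over the far indices. Let $\omega_j=\exp(\langle\bar q,k_j\rangle+b_j)$ and $Z=\omega_*+\sum_j\omega_j$, so that $\bar a_j=\omega_j/Z$.

\emph{The tests.}
For a constant $z>0$, let
\[
u_*=\omega_*/z,\qquad u_j=2\alpha\,\tau\big(\log(\omega_j/(2\alpha z))\big).
\]
Then $\min\{\omega_j/z,2\alpha\}\le u_j\le\min\{\omega_j/z,2e\alpha\}$. Define
\[
S_0=u_*+\sum_ju_j,\qquad S_i=u_*\big(2+v_*^{(i)}/B\big)+\sum_ju_j\big(2+v_j^{(i)}/B\big),\quad i=1,\ldots,d.
\]
These variables are bounded, and $0<S_0\le S_i\le3S_0$.

Let $\clip$ be the projection onto $[-1,1]$. The function $z\mapsto\E\clip(S_0-1)$ is continuous. It tends to $1$ as $z\to0$ and to $-1$ as $z\to\infty$. Fix $z$ at which it vanishes. Since $\clip(S_0-1)>-1$, this choice implies $\Pr[S_0<2]>1/2$. For $i\ge1$, the continuous function $\theta\mapsto\E\clip(S_i-\theta)$ is therefore positive at $0$ and negative at $7$. Let $\theta_i\in[0,7]$ be one of its zeros, and let $\theta_0=1$. The tests are
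\[
\psi_i=\clip(S_i-\theta_i).
\]
Put $\Psi_i=\E[(S_i-\theta_i)\psi_i]$. The variable under this expectation is at least $\psi_i^2$, so $\E\psi_i^2\le\Psi_i$.

\emph{The truncation is usually inactive.}
Let $\mathcal G$ be the event that $\bar\mu\le\alpha$ and $S_0<2$. Suppose that $\bar\mu\le\alpha$ and $Z\ge2z$. Then $u_j\ge2\omega_j/Z$ for all $j$, and $u_*\ge2\omega_*/Z$, so that $S_0\ge2$. It follows that $Z<2z$ on $\mathcal G$. On this event we thus have $\omega_j/z\le2\bar a_j\le2\alpha$, and therefore
\begin{equation}\label{eq_good}
u_j=\omega_j/z\le2\bar\mu,\qquad 2+\bar o^{(i)}/B=S_i/S_0 .
\end{equation}
As $u_j\le2e\alpha$ always, we get $\max_ju_j\le2e\min\{\bar\mu,\alpha\}$ whenever $S_0<2$. If $S_0\ge2$, then $S_0\le2(S_0-1)\psi_0$. Using $\sum_ju_j^2\le S_0\max_ju_j$ in both cases, we obtain
\begin{equation}\label{eq_squares}
\E\sum_ju_j^2\le4e\alpha\,(m+\Psi_0).
\end{equation}

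\emph{Bounding the tests.}
Fix $i\in\{0,\ldots,d\}$. The sign $Y_i$ is fair, and $S_i$ is a constant plus one term for each far index. Let $\widetilde u_j(U_j)$ be the unbiased estimate of the $j$-th term given by Lemma~\ref{lem_unblur}, scaled by $2\alpha$. Its second moment is at most $C\,\E u_j^2$. The noise of $U_j$ is independent of $(\Omega,Y)$, so
\[
\lambda\Psi_i=\E[S_iY_i]=\sum_j\E\big[\widetilde u_j(U_j)\,Y_i\big]=\sum_j\E\big[\widetilde u_j(U_j)\,\E[Y_i\mid U_j]\big].
\]
Write $J'=\alpha\lambda^{-2}\sum_jI(U_j;Y)$. The Cauchy--Schwarz inequality, (F2) and \eqref{eq_squares} give
\[
\Psi_i\le C\sqrt{(m+\Psi_0)J'}\le\tfrac12(m+\Psi_0)+\tfrac12C^2J' .
\]
Taking first $i=0$ and then any $i$, we conclude that
\begin{equation}\label{eq_tests}
\E\psi_i^2\le\Psi_i\le m+C^2J' .
\end{equation}

\emph{Bounding the output.}
For $i\ge1$, we claim that
\[
\big|2+\bar o^{(i)}/B-\theta_i\big|\le6\big(|\psi_0|+|\psi_i|+\mathbf 1\{\bar\mu>\alpha\}\big).
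\]
The left-hand side is always at most $6$. This proves the claim outside $\mathcal G$, and also when $|S_i-\theta_i|\ge1$. In the remaining case, by \eqref{eq_good}, the left-hand side is
\[
|S_i/S_0-\theta_i|\le3|S_0-1|+|S_i-\theta_i|=3|\psi_0|+|\psi_i| .
\]
The claim and \eqref{eq_tests} give $\Var\bar o\le CB^2d\,(m+J')$. The lemma follows from this bound, \eqref{eq_freeze}, \eqref{eq_m}, \eqref{eq_tests} and $d\le B$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem_windows}}

Let $D'=\KL(P'\|M)$, which we may assume finite, and let $\rho=e^{-\gamma W}$. For $j\ge2W$, let $\Pi_j$ be the transition kernel of $M$ from the window ending at $j-W$ to the window ending at $j$. Each of its rows lies between $\rho\,\pi^W$ and $\pi^W/\rho$. Let $\kappa_j$ be the expected divergence, under $P'$, between the conditional distributions of $x_{[j]}$ given $x_{1:j-W}$ under $P'$ and under $M$. The chain rule and convexity give, respectively,
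\[
\sum_j\kappa_j\le WD',\qquad\KL\big(P'_{[j]}\,\|\,P'_{[j-W]}\Pi_j\big)\le\kappa_j .
\]
Let $g_j=\|P'_{[j]}-M_{[j]}\|_1$. The kernel $\Pi_j$ contracts the $\ell_1$-distance between distributions by a factor $1-\rho$, since all its rows dominate $\rho\,\pi^W$. By Pinsker's inequality, $g_j\le(1-\rho)g_{j-W}+\sqrt{2\kappa_j}$. By convexity of the square,
\[
g_j^2\le(1-\rho)g_{j-W}^2+2\kappa_j/\rho .
\]
For $W\le j<2W$, we have $\KL(P'_{[j]}\|M_{[j]})\le D'$ and $g_j^2\le2D'$. Summing over $j$ yields $\sum_jg_j^2\le4WD'/\rho^2$.

For $j\ge2W$, we have pointwise $|P'_{[j-W]}\Pi_j-M_{[j]}|\le g_{j-W}\,\pi^W/\rho$ and $M_{[j]}\ge\rho\,\pi^W$. Hence $\chi^2(P'_{[j-W]}\Pi_j\|M_{[j]})\le g_{j-W}^2/\rho^3$, and (F4) gives
\[
\KL\big(P'_{[j]}\|M_{[j]}\big)\le2\kappa_j+g_{j-W}^2/\rho^3 .
\]
The sum over all $j\ge W$ is at most $WD'+2WD'+4WD'/\rho^5\le7WD'/\rho^5$. \qed

\subsection{Proof of Theorem~\ref{thm_blocks}}

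Assume that $\KL(P\|T)$ is finite, and take $R$ and $M_R$ that satisfy \eqref{eq_final}. In every block, replace the rules of $M_R$ for the first $W$ tokens by $\pi$. Under the resulting distribution $M_R'$ the blocks are independent, and $M_R\le e^{\gamma Wr}M_R'$. Among product distributions, the product of the marginals minimizes the divergence. So the total correlation $\TC_R$ of the blocks under $P(\cdot\mid R)$ satisfies
\[
\E\,\TC_R\le\E\,\KL\big(P(\cdot\mid R)\|M'_R\big)\le\Lambda_6\Theta+\gamma Wr .
\]
Expanding the expectation of $\log\big(P(X\mid R)/\prod_iP(X^{(i)})\big)$ in two ways gives
\[
\TC+I(X;R)=\E\,\TC_R+\sum_{i=1}^rI(X^{(i)};R).
\]
Each term of the last sum is at most $I(X;R)\le\Lambda_6\Theta/r$. Thus $\TC\le2\Lambda_6\Theta+\gamma Wr$, which implies the theorem. \qed

\subsection{Proof of Theorem~\ref{thm_scaling}}

Let $r=\lfloor N/m\rfloor\ge N/(2m)$. Apply Theorem~\ref{thm_blocks} to the first $rm$ tokens, split into $r$ blocks of length $m$. By stationarity, $\TC=rG(m)-G(rm)$. Both the excess entropy and the divergence to $T$ can only grow when we pass from $rm$ tokens to $N$ tokens. As $\Lambda\ge1$, we get
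\[
rG(m)\le\Lambda\Big(N\delta_N+r+\sum_{t=1}^N\E\min\{1,r\varphi_t\}\Big).
\]
Dividing by $r$ gives \eqref{eq_G}.

Now assume Hilberg's law. Suppose that an integer $m\ge1$ either exceeds $N$ or satisfies
\begin{equation}\label{eq_choice}
c_0m^\beta\ge4\Lambda\Big(1+\sum_{t=1}^N\E\min\{m/N,\varphi_t\}\Big).
\end{equation}
Then
\begin{equation}\label{eq_delta}
\delta_N\ge\frac{c_0\,m^{\beta-1}}{4\Lambda}.
\end{equation}
For $m\le N$, this follows from \eqref{eq_G}. For $m>N$, it follows from $\delta_N\ge c_0N^{\beta-1}$.

The choice $m=\lceil(4\Lambda\Phi/c_0)^{1/\beta}\rceil$ satisfies \eqref{eq_choice}, and \eqref{eq_delta} becomes \eqref{eq_law}.

Suppose that $\E\varphi_t\le K/t$ and $m\le N$. Treating the positions $t\le N/m$ and $t>N/m$ separately, we get
\begin{equation}\label{eq_harmonic}
1+\sum_{t=1}^N\E\min\{m/N,\varphi_t\}\le2+K(1+\log m)\le3K(1+\log m).
\end{equation}
Take $m=\lceil(C'\Lambda K\log(\Lambda K))^{1/\beta}\rceil$. If $C'$ is large enough in terms of $c_0$ and $\beta$, then $c_0m^\beta\ge12\Lambda K(1+\log m)$. So \eqref{eq_delta} holds for this $m$, which gives \eqref{eq_cap}. \qed

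\subsection{Proofs of Corollaries~\ref{cor_floor} and~\ref{cor_scores}}

In Corollary~\ref{cor_floor}, all inner products $\langle q_t,k_j\rangle$ are at most $B^2$ in absolute value. Hence the score range is at most a constant $\log K$, and $\Lambda$ is also constant. The first claim is then \eqref{eq_cap}. For the second, fix $m$ and combine \eqref{eq_G} with \eqref{eq_harmonic}. Letting $N\to\infty$ along a subsequence on which $\delta_N\to0$ gives $G(m)\le6\Lambda K(1+\log m)$.

Corollary~\ref{cor_scores} follows by solving \eqref{eq_law} for $\Phi$ and \eqref{eq_cap} for $K$, with $\Lambda=N^{o(1)}$. \qed

\subsection{Proof of Theorem~\ref{thm_tight}}

In this subsection, implied constants depend on $\beta$.

\paragraph{The excess entropy.}
The quiz is stationary, and $H(Q_0)<\infty$ because $\sum_i1/(i\log^2(i+1))$ converges. Let $H^*=H(X_1\mid Q_0,Z)$, and let $I_m=I(Z;Q_0,X_{1:m})$. Then $H(X_{1:m}\mid Q_0)=mH^*+I_m$, so
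\begin{equation}\label{eq_quiz}
I_m\le H(X_{1:m})-mH^*\le I_m+H(Q_0).
\end{equation}
Put $x_i=mp_i\eta_i^2=c_2m\,i^{-1/\beta}$. Given the questions, the signs $Z_i$, each together with the answers to question $i$, are independent for different $i$. By (F1) and (F2), a list of $n'$ answers to question $i$ carries at most $n'\eta_i^2$ nats about $Z_i$. It also carries at most $\log2$ nats. Hence
\[
I_m\le\sum_i\min\{1,x_i\}=O(m^\beta).
\]
For the lower bound, let $S_i$ be the sum of the answers to question $i$ among $A_1,\ldots,A_m$. We have $\E[Z_iS_i]=mp_i\eta_i$ and $\E S_i^2\le mp_i(1+x_i)$. By (F2) and the Cauchy--Schwarz inequality,
\[
I(Z_i;S_i)\ge\frac{\E[Z_iS_i]^2}{2\,\E S_i^2}\ge\frac{x_i}{2(1+x_i)} .
\]
The $Z_i$ are independent, so $I_m\ge\sum_iI(Z_i;S_i)$. The terms with $i\le m^\beta$ have $x_i\ge c_2$, and they give $I_m=\Omega(m^\beta)$. By \eqref{eq_quiz}, $\bar H=H^*$ and $G(m)\asymp m^\beta$.

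\paragraph{The Transformer.}
Choose unit vectors $y_1,\ldots,y_n$ in dimension $O(\log N)$ whose pairwise inner products are at most $1/2$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality. Put $y_i=0$ for $i>n$, and $\rho=2\log(N/p_n)=O(\log N)$. The embedding of a token $(A,i)$ consists of the code $y_i$, the sign $A$, the constant $1$, and the vector
\[
q(i)=\begin{cases}\big(\rho\,y_i,\ \log(1/p_i)-\rho\big)&\text{if }i\le n,\\ (0,-\rho)&\text{if }i>n.\end{cases}
\]
The start vector is zero.

The first layer has one local head, which averages the codes at positions $t-1$ and $t$. From this average and its own code, position $t$ linearly recovers the code at position $t-1$ and stores it. The stored code is $y_{Q_{t-1}}$ for $t\ge2$, and zero for $t\le1$.

The second layer also has one head. Its query at position $t\ge1$ is $q(Q_t)$. Its key at position $j\ge1$ is the stored code followed by the constant $1$, and its value is $A_j$. The key and the value at position $0$ are zero. The biases are $b_{t0}=\log t$ for $t\ge1$, and zero otherwise.

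Let $o_t$ be the output of this head, and let $\widehat\theta_t$ be the projection of $2o_t$ onto $[-1/2,1/2]$. The Transformer gives the next token $(A,i)$ probability $p_i(1+A\widehat\theta_t)/2$. This corresponds to $\pi(A,i)=p_i/2$ and to logits $\log(1+A\widehat\theta_t)\in[-1,1]$. All maps inside the layers are linear on the reachable states. The size and the score range are $O(\log N)$.

\paragraph{Its focus and its loss.}
Let $t\ge1$ and $Q_t=i$. Call a position $j\in\{2,\ldots,t\}$ a \emph{match} if $Q_{j-1}=i\le n$. Before normalization, the start symbol has weight $t$, every match has weight $1/p_i$, and every other position has weight at most $1/N$. Therefore, on all inputs,
\[
\varphi_t\le\frac1{tp_n}=O\big(n\log^3(n+1)/t\big).
\]

Condition on $Z$ and on $Q_t=i$, and let $\theta=\eta_iZ_i$. Suppose first that $i\le n$. Let $a$ be the number of matches and $b$ the sum of their answers, both divided by $tp_i$. Then
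\[
o_t=\frac{b+e_1}{1+a+e_2}\qquad\text{with }|e_1|\le e_2\le1/t,
\]
and so $|2o_t-\theta|\le2|b-\theta|+|a-1|+3/t$. The pairs $(Q_{j-1},A_j)$ for $2\le j\le t$ are conditionally independent and identically distributed. Thus $a$ and $b$ have variance at most $1/(tp_i)$, and their means are within $1/t$ of $1$ and $\theta$, respectively. It follows that $\E(2o_t-\theta)^2=O(1/(tp_i))$. If $i>n$, then $|o_t|\le1/t$, so $(2o_t-\theta)^2\le2\eta_i^2+8/t^2$.

The expected loss on $X_{t+1}$ exceeds $H^*$ by the expected divergence between signs of means $\theta$ and $\widehat\theta_t$. This divergence is at most
\[
\frac{(\theta-\widehat\theta_t)^2}{1-\widehat\theta_t^{\,2}}\le\frac43(2o_t-\theta)^2,
\]
because $|\theta|\le1/2$. Averaging over $i$ gives $O\big(n/t+\sum_{i>n}i^{-1/\beta}\big)$. The first token contributes $O(1)$. Averaging over the positions, we obtain
\[
\delta_N=O\Big(\frac{n\log N}{N}+n^{1-1/\beta}\Big)=O\big(n^{1-1/\beta}\log N\big),
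\]
where the last step uses $n\le N^\beta$. \qed

\subsection{Proof of Corollary~\ref{cor_exact}}

The lower bounds follow from \eqref{eq_law}, \eqref{eq_cap} and $\delta_N\ge c_0N^{\beta-1}$. For the upper bound, apply Theorem~\ref{thm_tight} with $n=\lfloor\min\{N^\kappa/\log^5N,\,N^\beta\}\rfloor$. For large $N$, this gives $\varphi_t\le N^\kappa/t$ on all inputs and $\Phi=O(n\log^4N)\le N^\kappa$, and the excess loss is as claimed. \qed

\end{document}
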